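# Transport Consensus: Generic Identification of Class Proportions under Target Shift and Smooth Multivariate Brenier Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-source domain adaptation with one unlabeled target sample, when the class proportions and the features both shift. Each source is carried to the target, class by class, by its own unknown Brenier map. Up to regularity, this is exactly what optimal transport requires when the target proportions are known. With one source, or in dimension one, every proportion vector is then compatible with the data. We show that in dimension $d\ge2$ a second source generically removes this ambiguity. Let the class densities be smooth, positive and linearly independent, on $\mathbb R^d$ or on a smooth bounded convex set, with a posterior that is nowhere locally constant. For almost every smooth deformation, two sources propagate the same labels only under proportions whose mixture is a translated and rescaled copy of the target. On a bounded domain, or for Gaussian classes, only the true proportions remain. We then minimize the disagreement between the sources. This estimator is consistent whenever the proportions are identified. On a bounded domain, under the same generic conditions, its error is at most linear in the Wasserstein error of its inputs. With known supports and smoothed inputs, it is $\sqrt n$-consistent and asymptotically normal.

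## 1 INTRODUCTION

A classifier trained on labeled *source* data is often applied to an unlabeled *target* that differs from them in two ways. The classes occur with other frequencies, which is called *target shift*, and the acquisition process deforms the features. Each effect has a remedy when it occurs alone. Without deformation, the target proportions solve a linear system (Lipton et al., 2018). Without target shift, optimal transport (OT) undoes any deformation that is the gradient of a convex function, a fact underlying the method of Courty et al. (2017). When both occur, the right transport depends on the proportions, and the proportions can only be read off after the right transport.

Redko et al. (2019) proposed to estimate both together. Their method, JCPOT, reweights the classes of several sources so as to minimize the total cost of transporting them to the target. Their justification assumes that there is no deformation. Bigot et al. (2022) bound the excess transport cost of such estimators, but under deformation the cheapest proportions need not be the true ones. The difficulty is visible in practice: in the comparison of Khodabandeh Yalabadi et al. (2026), which includes JCPOT, no estimator of the target composition is consistently best.

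Existing guarantees for simultaneous shifts need more structure. Zhang et al. (2013) use location-scale deformations. Tachet des Combes et al. (2020) recover the proportions once the class-conditional laws have been aligned. Rakotomamonjy et al. (2022) and Kirchmeyer et al. (2022) rely on cluster assumptions, and the latter also assume that the optimal map sends whole classes to whole classes. Kong et al. (2022) and Ng et al. (2026) work with latent variable models and sufficiently diverse domains. We know of no identification result for overlapping classes under the OT hypothesis itself.

In this paper we obtain one, by using the sources to check each other. Under the true proportions, all sources send each class to the same place. Under wrong proportions, each source must move mass between classes, and it does so along the routes that are cheapest in its own geometry. The sources then disagree. Our results, for smooth positive class densities, are as follows.

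1. With one source, or in dimension one, nothing can be learned about the proportions (Proposition 2).
2. In dimension $d\ge2$, two sources generically determine them, up to an ambiguity that unknown translations and rescalings would already cause (Theorem 1). Genericity is needed either in one deformation or in the class densities. We also give an explicit criterion with no genericity. The deformations need not be small, parametric or related to one another.
3. Minimizing the disagreement is consistent whenever the proportions are identified (Proposition 3). On bounded domains, in each case of Theorem 1, it is Lipschitz stable under misspecification, and it attains the parametric rate when the supports are known (Theorem 2).

Agreement between predictors is an old learning principle (Blum and Mitchell, 1998; Luo et al., 2008). Our proof that it identifies the proportions counts Taylor coefficients of solutions to a Monge–Ampère system. The counting technique comes from Thom's transversality theory. Hoyer et al. (2008) use a differential equation in a similar spirit to prove generic identifiability of causal models.

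Section 2 recalls the facts on OT that we need. Section 3 states the identification theorem, Section 4 presents the estimator, and Section 5 gives examples. The remaining proofs are in the Supplementary Material.

## 2 OPTIMAL TRANSPORT

This section fixes the notation and the class of deformations.

### 2.1 Basics and Notations

We write $T_\#\mu$ for the image of a measure $\mu$, $\mu(f)$ for $\int f\,d\mu$, and $W_2$ for the quadratic Wasserstein distance. Smooth means $C^\infty$. The probability simplex is $\Delta_C$, and $\Delta_C^\circ$ is its relative interior. Given measures $Q_1,\dots,Q_C$ and $h\in\mathbb R^C$, we put $Q_h=\sum_c h_cQ_c$, and likewise for densities. A *homothety* is a map $y\mapsto\lambda y+b$ with $\lambda>0$.

**Proposition 1** (Brenier, 1991; McCann, 1995; Cordero-Erausquin and Figalli, 2019, Theorem 1). *Let $\mu,\nu$ be probability measures on $\mathbb R^d$, with $\mu$ absolutely continuous. Exactly one coupling of $\mu$ and $\nu$ has cyclically monotone support. It is induced by the Brenier map, the $\mu$-a.e. unique gradient of a convex function that sends $\mu$ to $\nu$.*

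*Suppose that $\mu,\nu$ are carried by open sets $X,Y$ and have densities that are smooth and positive on $\overline X,\overline Y$. Suppose also that either $X=Y=\mathbb R^d$, or both sets are bounded, $\partial X$ is Lebesgue null and $Y$ is convex. Then the Brenier map is a smooth diffeomorphism from $X$ onto an open subset of full measure of $Y$.*

### 2.2 Application to Domain Adaptation

A *deformation* is a map $T=\nabla v$, where $v$ is smooth on $\mathbb R^d$ and $D^2v\succeq aI$ for some $a>0$. It is a diffeomorphism of $\mathbb R^d$. By Proposition 1, OT from an absolutely continuous $\mu$ to $T_\#\mu$ recovers $T$.

On the line, a composition of Brenier maps is a Brenier map. In higher dimension this usually fails, and homotheties are the basic exception (Aldroubi et al., 2021; Khurana et al., 2022). Our method draws its information from this failure.

## 3 DOMAIN ADAPTATION UNDER TARGET SHIFT AND DEFORMATION

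Let $\Omega$ be either $\mathbb R^d$ or a bounded convex open set with smooth boundary. There are $C\ge2$ classes. Their target laws $Q_1,\dots,Q_C$ are carried by $\Omega$ and have linearly independent densities $q_c$, smooth and positive on $\overline\Omega$. The target proportions are $\pi\in\Delta_C^\circ$. In source $k\in\{1,\dots,K\}$, class $c$ has law $P^k_c$, where

$$ (T_k)_\#P_c^k=Q_c\qquad\text{for all }c, \tag{1}$$

and $T_k=\nabla v_k$ is a deformation. The source proportions are arbitrary positive numbers and play no role. We put

$$\Omega_k=T_k^{-1}(\Omega),\qquad A_k=DT_k\circ T_k^{-1},\qquad \eta=\big(\log(q_c/q_1)\big)_{c\le C}.$$

We call $\eta$ the *posterior map*. The observable laws are the $P_c^k$ and the mixture $Q_\pi$.

A vector $h\in\Delta_C$ is *compatible* if there are laws $Q'_c$ and gradients of convex functions $T_k'$ such that $(T'_k)_\#P_c^k=Q_c'$ for all $k,c$ and $Q'_h=Q_\pi$. No regularity or genericity is required of this competing explanation. Let $\mathcal I(\pi)$ be the set of compatible vectors.

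Let $T_{k,h}$ be the Brenier map from $P_h^k$ to $Q_\pi$, and define the *propagated classes*

$$Q_c^{k,h}=(T_{k,h})_\#P_c^k .$$

By uniqueness of Brenier maps, $h$ is compatible if and only if $Q_c^{k,h}$ does not depend on $k$. For the same reason, (1) says, up to regularity, that $Q_c^{k,\pi}=Q_c$. In other words, the model assumes that OT would succeed if $\pi$ were given.

Finally, let $\mathcal H(\pi)$ be the set of $h\in\Delta_C$ such that some homothety sends $Q_h$ to $Q_\pi$.

**Proposition 2.** *We always have $\mathcal H(\pi)\subset\mathcal I(\pi)$. Moreover, $\mathcal I(\pi)=\Delta_C$ if $K=1$, if $d=1$, or if every $T_k^{-1}\circ T_1$ is a homothety on $\Omega_1$.*

*Proof.* If a homothety $\sigma$ sends $Q_h$ to $Q_\pi$, take $T_k'=\sigma\circ T_k$. In the three listed cases, $T_{1,h}\circ T_1^{-1}\circ T_k$ is the gradient of a convex function, and it sends $P_c^k$ to $Q_c^{1,h}$. ∎

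If $\Omega$ is bounded, the only homothety preserving it is the identity. Linear independence then gives $\mathcal H(\pi)=\{\pi\}$.

For rates of convergence we also need a first-order version of compatibility. Replacing $\pi$ by $\pi+e$ moves the classes propagated from source $k$ along a vector field $V_k$. Agreement to first order reads

$$V_k=A_k\nabla g_k,\qquad \operatorname{div}(q_\pi V_k)=q_e,\qquad \operatorname{div}\big(q_c(V_k-V_1)\big)=0\quad\text{for all }k,c. \tag{2}$$

We call the model *rigid* if both of the following hold for every $\pi\in\Delta_C^\circ$.

- **(R1)** $\mathcal I(\pi)=\mathcal H(\pi)$.
- **(R2)** If $e\in\mathbb R^C$ and smooth functions $g_k$ solve (2) on $\Omega$, then either $e=0$ or some $V_k$ has the form $\lambda y+b$ with $\lambda\in\mathbb R$.

To say "almost every", we use Lebesgue measure on the finite-dimensional space

$$\Theta=\big\{e^{-|x|^2}p(x):\ p\text{ a polynomial of degree at most }20d+3C\big\},$$

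placed at an arbitrary base point, as in the notion of prevalence of Hunt et al. (1992).

**Theorem 1.** *Let $d\ge2$ and $K\ge2$. The model is rigid in each of the following cases.*

**(a) Generic deformation.** *Fix class densities for which $\eta$ is not constant on any nonempty open set. Fix any deformations $T_k$, $k\ne2$, and any deformation $\nabla\bar v$. Rigidity holds for almost every $\theta\in\Theta$ for which $T_2=\nabla(\bar v+\theta)$ is a deformation.*

**(b) Generic classes.** *Fix any deformations such that $T_2^{-1}\circ T_1$ is not a homothety on $\Omega_1$. Fix any densities $\bar q_c$, smooth and positive on $\overline\Omega$. Rigidity holds for almost every $\theta\in\Theta^C$ for which the densities $q_c\propto\bar q_c(1+\theta_c)$ are positive on $\overline\Omega$. Here, in addition, $\mathcal I(\pi)=\{\pi\}$ for all $\pi\in\Delta_C^\circ$.*

**(c) An explicit criterion.** *The map $\eta$ is injective and, for $y$ in a dense subset of $\Omega$, the matrices $A_k(y)A_1(y)^{-1}$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.*

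In (a) and (b), all sufficiently small $\theta$ are admissible, and the exceptional null set does not depend on $\pi$. The condition on $\eta$ in (a) is automatic for analytic densities. For two sources, the condition on the deformations in (b) is necessary for identification, by Proposition 2.

When $\mathcal I(\pi)=\{\pi\}$, everything else is identified too. Indeed $T_k=T_{k,\pi}$ on $\Omega_k$ and $Q_c=Q_c^{k,\pi}$, and these determine the Bayes classifier of the target.

## 4 TRANSPORT CONSENSUS

We now turn Theorem 1 into an estimator. It uses the reweighting and label propagation of JCPOT, but a different objective.

### 4.1 Data and Class-Based Weighting

The inputs are compactly supported probability measures $\hat P_c^k$ and $\hat Q$, for instance empirical measures. For $h\in\Delta_C^\circ$, let $\hat\gamma^{k,h}$ be any optimal plan between $\hat P_h^k$ and $\hat Q$ for the quadratic cost. Let $\hat Q_c^{k,h}$ be the second marginal of

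$$\hat\gamma_c^{k,h}(dx,dy)=\frac{d\hat P_c^k}{d\hat P_h^k}(x)\,\hat\gamma^{k,h}(dx,dy).$$

For samples, $\hat Q_c^{k,h}$ gives each target point the mass it receives from class $c$ of source $k$, divided by $h_c$.

### 4.2 Multi-Source Domain Adaptation by Consensus

We compare propagated classes in the Gaussian kernel norm $\|\mu\|^2=\iint e^{-|y-y'|^2/2}\,d\mu(y)\,d\mu(y')$. Put

$$\hat G(h)=\big(\hat Q_c^{k,h}-\hat Q_c^{1,h}\big)_{k\ge2,\;c\le C},\qquad \|\hat G(h)\|^2=\sum_{k,c}\big\|\hat Q_c^{k,h}-\hat Q_c^{1,h}\big\|^2 .$$

A *consensus estimator* with tolerance $\tau>0$ is any $\hat\pi\in\Delta_C^\circ$ such that

$$\|\hat G(\hat\pi)\|\le\inf_{h\in\Delta_C^\circ}\|\hat G(h)\|+\tau. \tag{3}$$

One evaluation of the objective requires $K$ independent OT problems. For random inputs, all selections are taken measurable.

**Proposition 3.** *Suppose that $\mathcal I(\pi)=\{\pi\}$. If $\hat P_c^k\to P_c^k$ and $\hat Q\to Q_\pi$ weakly and $\tau\to0$, then $\hat\pi\to\pi$ and $\hat Q_c^{k,\hat\pi}\to Q_c$ weakly.*

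For the parametric rate we smooth the samples. Suppose that we have independent i.i.d. samples, of size $n$ from $Q_\pi$ and of size $n_c^k$ from $P_c^k$, with $n_c^k/n$ tending to a positive finite limit. The *smoothed inputs* are the orthogonal series density estimates on $\Omega$ and on the $\Omega_k$ that use all polynomials of degree at most $\lceil n^{1/(8d)}\rceil$. If one of them fails to be positive, we use the empirical measures instead. This construction requires the supports to be known.

**Theorem 2.** *Let $\Omega$ be bounded and let the model be rigid, as in any case of Theorem 1.*

**(i)** *Fix a closed ball $\mathcal B$ containing $\Omega$ and all the $\Omega_k$. There is a constant $L$, depending on the model, on $\pi$ and on $\mathcal B$, such that all inputs supported in $\mathcal B$ satisfy*

$$|\hat\pi-\pi|+\max_{k,c}W_2\big(\hat Q_c^{k,\hat\pi},Q_c\big)\le L\delta,$$

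*where $\delta=\tau+W_2(\hat Q,Q_\pi)+\max_{k,c}W_2(\hat P_c^k,P_c^k)$.*

**(ii)** *With smoothed inputs and $\tau=o(n^{-1/2})$, the vector $\sqrt n(\hat\pi-\pi)$ converges in law to a centered Gaussian vector.*

Part (i) is deterministic. It covers dependent samples, and data that satisfy (1) only up to a small Wasserstein error. The rate in (ii) could not be improved even if the target labels were observed.

### 4.3 Classification in the Target Domain

Let $\varphi_b$ be the density of $N(0,b^2I)$, with $0<b\le1$. Assign to $y$ the class that maximizes $\hat f_c(y)=\hat\pi_c\,(\hat Q_c^{1,\hat\pi}*\varphi_b)(y)$.

**Proposition 4.** *In the setting of Theorem 2(i), the target error of this rule exceeds the Bayes error by $O(b+\delta/b)$.*

*Proof.* The excess error of a plug-in rule is at most $\sum_c\|\hat f_c-\pi_cq_c\|_{L^1}$. We have $\|(\mu-\nu)*\varphi_b\|_{L^1}\le W_2(\mu,\nu)/b$. Since $q_c\mathbf 1_\Omega$ has bounded variation, $\|Q_c*\varphi_b-q_c\mathbf 1_\Omega\|_{L^1}=O(b)$. Theorem 2(i) completes the proof. ∎

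## 5 EXAMPLES

**Gaussian classes.** Let the $Q_c$ be distinct nondegenerate Gaussian laws, with any amount of overlap. Distinct Gaussian laws are linearly independent, so a homothety sending $Q_h$ to $Q_\pi$ permutes the $Q_c$. A power of it then fixes one of them, which forces it to be the identity. Hence $\mathcal H(\pi)=\{\pi\}$. By Theorem 1(a), any first source and almost any second source identify $\pi$.

For an explicit instance, take a common covariance and means that affinely span $\mathbb R^d$, so that $\eta$ is injective. Take three affine deformations with $A_1=I$, $A_2=\operatorname{diag}(1,\dots,d)$ and $A_3=I+\mathbf 1\mathbf 1^\top$. The invariant subspaces of $A_2$ are coordinate subspaces, and $A_3$ preserves no nontrivial one. Thus (c) applies.

**Sensor gains.** Let $K=2$ and $T_k(x)=A_kx+b_k$ with $A_k$ positive definite, for instance diagonal. If $A_1$ and $A_2$ are proportional, then $\mathcal I(\pi)=\Delta_C$. Otherwise $\mathcal I(\pi)=\{\pi\}$ for almost all class densities. The learner does not need to know that the deformations are affine.

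**Minimizing the cost.** Assume finite second moments, and that the class means $m_c$ of source 1 are not all equal. Translating that source by $b$ preserves the model and leaves every $Q_c^{k,h}$ unchanged. However, it adds $2\lambda_1\,b\cdot\sum_ch_cm_c$ and a constant to the unregularized population objective $\sum_k\lambda_kW_2^2(P_h^k,Q_\pi)$ of JCPOT. If $\lambda_1>0$, a suitable large $b$ pushes its minimizers arbitrarily close to the boundary of $\Delta_C$, whatever $\pi$ is.

## 6 CONCLUSIONS

For smooth positive classes in dimension at least two, if OT adaptation from two sources would succeed given the target proportions, then generically it does not need to be given them. They can be recovered from the agreement of the propagated labels.

The constants in Theorem 2 are not uniform over models, and the exceptional sets in Theorem 1(a) and (b) are not explicit. We have not studied the complexity of minimizing (3), which need not be a convex problem, and we report no experiments.

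# SUPPLEMENTARY MATERIAL

## A AUXILIARY RESULTS

Throughout Sections A and B, $d\ge2$.

**Lemma 1.** *(i) A smooth map $V$ on a connected open subset of $\mathbb R^d$ whose Jacobian is everywhere a multiple of $I$ has the form $\lambda y+b$.*

*(ii) Let $B$ be positive definite, $B'$ symmetric, and $a,b\in\mathbb R^d$ with $a\ne0$. If $(\xi^\top B'\xi)(a\cdot\xi)=(\xi^\top B\xi)(b\cdot\xi)$ for all $\xi$, then $B'$ is a multiple of $B$.*

*Proof.* (i) Write $DV=\lambda(y)I$. Given $j$, choose $i\ne j$. Then $\partial_j\lambda=\partial_j\partial_iV_i=\partial_i\partial_jV_i=0$.

(ii) If $a\cdot\xi=0$, then $b\cdot\xi=0$. So $b=\lambda a$, and dividing by $a\cdot\xi$ gives $B'=\lambda B$. ∎

The *$m$-jet* of a function at a point is the list of its derivatives of order at most $m$. It has $D_m=\binom{m+d}{d}$ entries.

Let $E[f](x)\in\mathbb R^s$ be a smooth function of $x$ and of the derivatives at $x$ of $f=(f_1,\dots,f_r)$, where $f_l$ is differentiated at most $o_l$ times. Its *symbol* at $(x_0,f)$ is the $s\times r$ matrix

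$$\sigma_{il}(\xi)=\sum_{|\alpha|=o_l}\frac{\partial E_i}{\partial(\partial^\alpha f_l)}\,\xi^\alpha .$$

We take $o_l=2$ unless stated otherwise. The next fact is standard in the formal theory of differential equations.

**Lemma 2.** *If $\sigma(\xi)$ has rank $s$ for some $\xi$, then the map from the $(m+o_l)$-jets of the $f_l$ at $x_0$ to the $m$-jet of $E[f]$ at $x_0$ has a surjective differential at $f$.*

*Proof.* Take $x_0=0$, and let $\mathcal L$ be the linearization of $E$ at $f$. If each $w_l$ is a homogeneous polynomial of degree $j+o_l$, then $\mathcal Lw=\sigma(\partial)w+O(|x|^{j+1})$. By induction on $j$, it suffices to show that $\sigma(\partial)$ maps these tuples onto the $s$-tuples of homogeneous polynomials of degree $j$.

For the inner product $\langle u,w\rangle=(u(\partial)w)(0)$ on polynomials, the adjoint of $\sigma(\partial)$ is multiplication by $\sigma(\xi)^\top$. This is injective, because $\sigma(\xi)$ has rank $s$ on a nonempty open set. ∎

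Fix $m=6d+C$. Elements of $\Theta$ realize every $(m+2)$-jet at one point. They also realize arbitrary $m$-jets at three distinct points $x_1,x_2,x_3$. To see this, take affine functions $l_2,l_3$ that vanish at $x_2,x_3$ respectively, but not at $x_1$. The functions $e^{-|x|^2}(l_2l_3)^{m+1}p$ with $\deg p\le m$ belong to $\Theta$. They have arbitrary $m$-jet at $x_1$ and zero $m$-jets at $x_2$ and $x_3$.

**Lemma 3.** *Let $j\in\{0,1,2\}$. Let $\theta$ range over $\Theta$ or $\Theta^C$, and let $w$ consist of $j$ polynomials of degree at most $m+2$ and at most $2C+2d$ real numbers. Let $\Phi(\theta,w)\in\mathbb R^{(j+1)D_m}$ be smooth on an open set. Then for almost every $\theta$ there is no $w$ such that $\Phi(\theta,w)=0$ and $D\Phi(\theta,w)$ is surjective.*

*Proof.* We have $D_{m+2}/D_m\le(1+d/m)^2\le49/36$. Since $m\ge14$, we also have $D_m\ge\binom{m+2}2>8m$. Hence

$$(j+1)D_m-jD_{m+2}\ge\tfrac{10}{36}D_m>2m\ge2C+2d .$$

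So $\Phi$ has more components than $w$ has coordinates. The zeros of $\Phi$ with surjective differential form a manifold of dimension smaller than that of the space of $\theta$. Its projection onto that space is a null set. ∎

We always use Lemma 3 in the same way. A failure of rigidity provides $j$ auxiliary functions that solve $j+1$ equations near some base points. We let $\Phi$ be the $m$-jets of these equations. They involve only the $(m+2)$-jets of the auxiliary functions, which may therefore be replaced by their Taylor polynomials. The base points and mixture coefficients are the real numbers in $w$. It then remains to check that $D\Phi$ is surjective. Only finitely many maps $\Phi$ occur, and $\pi$ is among their variables, so the exceptional set is null and independent of $\pi$.

## B PROOF OF THEOREM 1

Let $h$ be compatible. By Proposition 1, $R_k=T_k\circ T_{k,h}^{-1}$ is a diffeomorphism from an open dense subset of $\Omega$ onto $\Omega$. Let $\Omega'$ be the intersection of these subsets. Locally $T_{k,h}^{-1}=\nabla\phi_k$, with $D^2\phi_k$ positive definite.

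Write $R^*q=(q\circ R)\det DR$. The density of $Q_c^{k,h}$ is $R_k^*q_c$. Therefore, on $\Omega'$,

$$R_k^*q_h=q_\pi,\qquad R_k^*q_c=R_1^*q_c,\qquad \eta\circ R_k=\eta\circ R_1 . \tag{4}$$

Since $R_k^{-1}$ sends $Q_h$ to $Q_\pi$, we have $h\in\mathcal H(\pi)$ as soon as one $R_k^{-1}$ is a homothety.

For a solution of (2), divide the last equation by $q_c$ and subtract the case $c=1$. This gives

$$D\eta\,(V_k-V_1)=0 . \tag{5}$$

We will also use the identity $V_k\circ T_k=\nabla(g_k\circ T_k)$.

### B.1 Case (a)

Write $v=\bar v+\theta$. The set $\{D\eta\ne0\}$ is open and dense in $\Omega$.

**Property (R1).** Write $T_{2,h}=\nabla\psi$, and suppose that $R_2^{-1}=\nabla\psi\circ(\nabla v)^{-1}$ is not a homothety. By Lemma 1(i), there is a nonempty open subset of $\Omega_2$ on which $D^2\psi$ is not a multiple of $D^2v$. Choose $z_0$ in it such that $y_0=\nabla\psi(z_0)\in\Omega'$ and some component $\ell$ of $\eta$ satisfies $a:=\nabla\ell(\nabla v(z_0))\ne0$.

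Put $\tilde\ell=\ell\circ T_1\circ\nabla\phi_1$. By (4),

$$\begin{aligned}
(T_1\circ\nabla\phi_1)^*q_h-q_\pi&=0&&\text{near }y_0,\\
q_h(\nabla v)\det D^2v-q_\pi(\nabla\psi)\det D^2\psi&=0&&\text{near }z_0,\\
\partial_1\big[\ell(\nabla v)-\tilde\ell(\nabla\psi)\big]&=0&&\text{near }z_0 .
\end{aligned}$$

Let $\Phi$ be the $m$-jets of the three left-hand sides. Its variables are $\theta$ and $w=(\phi_1,\psi,h,\pi,y_0,z_0)$, with $y_0$ and $z_0$ treated as independent.

The first equation involves neither $\theta$ nor $\psi$. Its symbol in $\phi_1$ is $q_\pi(y_0)\,\xi^\top(D^2\phi_1)^{-1}\xi$, which is nonzero.

Now freeze $\phi_1$. Put $H=D^2v(z_0)$, $B'=D^2\psi(z_0)^{-1}$ and $b=\nabla\tilde\ell(y_0)$. Let $\rho>0$ be the common value at $z_0$ of the two terms of the second equation. The symbol of the last two equations in $(v,\psi)$ is

$$\begin{pmatrix}\rho\,\xi^\top H^{-1}\xi&-\rho\,\xi^\top B'\xi\\ \xi_1\,(a\cdot\xi)&-\xi_1\,(b\cdot\xi)\end{pmatrix}. \tag{6}$$

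Its determinant is $\rho\,\xi_1\big[(\xi^\top B'\xi)(a\cdot\xi)-(\xi^\top H^{-1}\xi)(b\cdot\xi)\big]$. Since $B'$ is not a multiple of $H^{-1}$, Lemma 1(ii) shows that this polynomial is not zero.

We apply Lemma 2 twice. Variations of $\phi_1$ reach every direction of the first block of $\Phi$. Variations of $(\theta,\psi)$ leave that block fixed and reach every direction of the other two. Thus $D\Phi$ is surjective. By Lemma 3 with $j=2$, $\theta$ belongs to a null set.

**Property (R2).** Suppose that (2) holds and that $V_2$ is not of the form $\lambda y+b$. Put $f=g_2\circ\nabla v$, so that $DV_2\circ\nabla v=D^2f\,(D^2v)^{-1}$. By Lemma 1(i), we can choose $z_0$ at which $F=D^2f$ is not a multiple of $H=D^2v$. We can also require that $a=\nabla\ell(y_0)\ne0$ for some component $\ell$ of $\eta$, where $y_0=\nabla v(z_0)$.

Put $\beta=\nabla\ell\cdot A_1\nabla g_1$. Equations (2) and (5) give

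$$\begin{aligned}
\operatorname{div}(q_\pi A_1\nabla g_1)-q_e&=0&&\text{near }y_0,\\
q_\pi(\nabla v)\operatorname{tr}\big(D^2f\,(D^2v)^{-1}\big)+\nabla q_\pi(\nabla v)\cdot\nabla f-q_e(\nabla v)&=0&&\text{near }z_0,\\
\partial_1\big[\nabla\ell(\nabla v)\cdot\nabla f-\beta(\nabla v)\big]&=0&&\text{near }z_0 .
\end{aligned}$$

Take $w=(g_1,f,e,\pi,y_0,z_0)$. The first equation has symbol $q_\pi\,\xi^\top A_1\xi$ in $g_1$, and it involves neither $\theta$ nor $f$. The symbol of the other two in $(f,v)$ is again (6), now with

$$\rho=q_\pi(y_0),\qquad B'=H^{-1}FH^{-1},\qquad b=\nabla\beta(y_0)-D^2\ell(y_0)\nabla f(z_0).$$

As $B'$ is not a multiple of $H^{-1}$, we conclude as before.

### B.2 Case (b)

The Jacobian of $T_2^{-1}\circ T_1$ is $M\circ T_1$, where $M=A_2^{-1}A_1$. By Lemma 1(i), there is a nonempty open set $O\subset\Omega$ on which $M$ is not a multiple of $I$. At each point of $O$ some vector is not an eigenvector of $M$. Hence, for some $i,l$,

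$$(M\xi)_i\,\xi_l-(M\xi)_l\,\xi_i\not\equiv0 . \tag{7}$$

Put $r_c=\bar q_c(1+\theta_c)$. We write $q_\pi$, $q_h$ and $q_e$ as linear combinations of the $r_c$ and include their coefficients in $w$. This removes the normalizing constants from the equations. The coefficient of $r_1$ in $q_\pi$ is nonzero. Through $\theta$, we can vary the $m$-jets of each $r_c$ independently at three distinct points.

**Local independence.** Suppose that a nontrivial combination of the $r_c$ vanishes near a point. Its $m$-jet at that point has a surjective differential in $\theta$. Lemma 3 with $j=0$ excludes this for almost every $\theta$. We assume from now on that no $q_e$ with $e\ne0$ vanishes on a nonempty open set.

**Property (R1).** Suppose that $h\ne\pi$ is compatible. By (4) and local independence, neither $R_1$ nor $R_2$ is the identity on a nonempty open set.

If $R_1\not\equiv R_2$ on $\Omega'$, choose $y_0\in\Omega'$ such that $y_0$, $R_1(y_0)$ and $R_2(y_0)$ are distinct. With $R_k=T_k\circ\nabla\phi_k$, consider the three equations

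$$R_1^*q_h-q_\pi=0,\qquad R_1^*r_1-R_2^*r_1=0,\qquad R_1^*r_2-R_2^*r_2=0$$

near $y_0$. Varying the jet of $r_1$ at $y_0$ moves the $m$-jet of the first equation arbitrarily. Varying the jets of $r_1$ and $r_2$ at $R_2(y_0)$ does the same for the second and third, because $R_2$ is a local diffeomorphism. Each of these variations leaves the other two jets fixed. Lemma 3 applies with the auxiliary functions $\phi_1,\phi_2$.

If $R_1\equiv R_2$ on $\Omega'$, choose $y_0\in\Omega'$ with $R_1(y_0)\in O\setminus\{y_0\}$. Since $\nabla\phi_2=T_2^{-1}\circ T_1\circ\nabla\phi_1$, the matrix $M(R_1)D^2\phi_1$ is symmetric. Equating its $(i,l)$ and $(l,i)$ entries gives an equation for $\phi_1$ that has symbol (7) and does not involve $\theta$. The $m$-jet of $R_1^*q_h-q_\pi$ is again moved arbitrarily by the jet of $r_1$ at $y_0$. Lemmas 2 and 3 apply with $j=1$.

Thus $\mathcal I(\pi)=\{\pi\}$ for almost every $\theta$. By Proposition 2, (R1) follows.

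**Property (R2).** Suppose that (2) holds with $e\ne0$, and put $U=A_1\nabla g_1-A_2\nabla g_2$. We give order 2 to the $g_k$ and order 1 to $r_1$.

If $U(y_0)\ne0$ for some $y_0$, use the equations

$$\operatorname{div}(q_\pi A_k\nabla g_k)-q_e=0\quad(k=1,2),\qquad U\cdot\nabla\log(r_1/r_2)=0 .$$

Their symbol in $(g_1,g_2,r_1)$ is triangular. Its diagonal entries are $q_\pi\,\xi^\top A_1\xi$, $q_\pi\,\xi^\top A_2\xi$ and $(U\cdot\xi)/r_1$. Lemmas 2 and 3 apply with $j=2$.

If $U\equiv0$, choose $y_0\in O$ with $V_1(y_0)\ne0$. Such a point exists because $q_e$ does not vanish identically on $O$. The field $M\nabla g_1=\nabla g_2$ is curl-free. This gives an equation for $g_1$ that has symbol (7) and does not involve $\theta$. The symbol in $r_1$ of $\operatorname{div}(q_\pi A_1\nabla g_1)-q_e$ is a nonzero multiple of $V_1\cdot\xi$. Lemmas 2 and 3 apply with $j=1$.

### B.3 Case (c)

Related symmetry constraints on Jacobians appear in Khurana et al. (2022) and Peyré et al. (2026).

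Let $y$ belong to the dense set of the statement, and let $B$ be a matrix such that $BA_k(y)$ is symmetric for every $k$. Then

$$BA_kA_1^{-1}=A_kB^\top A_1^{-1}=A_kA_1^{-1}B .$$

The matrix $B$ is a product of a symmetric matrix and a positive definite one, so it has a real eigenvalue. The corresponding eigenspace is invariant under all the $A_kA_1^{-1}$. Hence $B$ is a multiple of $I$.

For (R1), injectivity of $\eta$ and (4) show that the $R_k$ coincide on $\Omega'$. Put $S=R_1^{-1}$. On the open dense set $R_1(\Omega')$, the matrices $DS\,A_k=DT_{k,h}\circ T_k^{-1}$ are symmetric. So $DS$ is a multiple of $I$ on a dense set, and hence on $\Omega$. By Lemma 1(i), $S$ is a homothety.

For (R2), the constant rank theorem shows that the injective map $\eta$ is an immersion on a dense set. By (5), all the $V_k$ equal one field $V$. The matrices $DV\,A_k=D^2(g_k\circ T_k)\circ T_k^{-1}$ are symmetric, so in the same way $V=\lambda y+b$. ∎

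## C PROOF OF PROPOSITION 3

We claim that if $h_n\in\Delta_C^\circ$ tends to $h\in\Delta_C$, then $\hat Q_c^{k,h_n}\to Q_c^{k,h}$ weakly. This includes the case $h_c=0$.

Put $T=T_{k,h}$. The plans $\gamma_n=\hat\gamma^{k,h_n}$ are tight, and their limit points have cyclically monotone support. By Proposition 1, $\gamma_n\to(\mathrm{id},T)_\#P_h^k$. Since $T$ is continuous, each pair $(x',T(x'))$ with $x'\in\Omega_k$ is a limit of points $(x_n',y_n')\in\operatorname{supp}\gamma_n$.

Along any subsequence, let $(x_n,y_n)\in\operatorname{supp}\gamma_n$ with $x_n\to x\in\Omega_k$. Monotonicity gives $(y_n-y_n')\cdot(x_n-x_n')\ge0$. Taking for $x'$ the $2d$ points at a small fixed distance from $x$ along the coordinate axes shows that $y_n$ is bounded. Any limit point $y$ satisfies $(y-T(x'))\cdot(x-x')\ge0$ for all $x'\in\Omega_k$. Letting $x'\to x$ from every direction gives $y=T(x)$.

It follows that, for every compact $E\subset\Omega_k$,

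$$\sup\{|y-T(x)|:\ (x,y)\in\operatorname{supp}\gamma_n,\ x\in E\}\to0 .$$

The measure $\hat\gamma_c^{k,h_n}$ is carried by $\operatorname{supp}\gamma_n$, and its first marginal tends to $P_c^k$. This proves the claim.

Taking $h_n=\pi$ gives $\|\hat G(\pi)\|\to0$, so $\|\hat G(\hat\pi)\|\to0$ by (3). The kernel norm separates finite measures. By the claim, every limit point of $\hat\pi$ is therefore compatible, and so equals $\pi$. The claim then gives $\hat Q_c^{k,\hat\pi}\to Q_c$. ∎

## D PROOF OF THEOREM 2

Constants may depend on the model, on $\pi$ and on $\mathcal B$. Since $\Omega$ is bounded, (R1) gives $\mathcal I(\pi)=\{\pi\}$.

Put $\chi_t(y)=\cos(t\cdot y)+\sin(t\cdot y)$. Then $\|\mu\|$ is the norm of $t\mapsto\mu(\chi_t)$ in $\mathbb H=L^2(N(0,I))$, and we regard $\hat G(h)$ as an element of $\mathbb H^{(K-1)C}$. The feature map of the kernel is 1-Lipschitz, so $\|\mu-\nu\|\le W_2(\mu,\nu)$.

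We use two known estimates. First, let $\nabla v$ be a deformation and let $\gamma$ be an optimal plan between measures $\mu,\nu$ on $\mathcal B$. Then (Gigli, 2011; Manole et al., 2024)

$$\int|y-\nabla v(x)|^2\,d\gamma\lesssim W_2^2\big((\nabla v)_\#\mu,\nu\big). \tag{8}$$

Indeed, $\gamma$ minimizes the integral of $v(x)+v^*(y)-x\cdot y$ among couplings, and this function is comparable to $|y-\nabla v(x)|^2$ on $\mathcal B\times\mathcal B$. The constant is uniform under $C^2$-small perturbations of $v$.

Second, probability densities on $\Omega$ that are bounded below by a fixed positive constant satisfy

$$W_2(\rho,\rho')\lesssim\|\rho-\rho'\|_{L^2}. \tag{9}$$

This follows from the Benamou–Brenier formula and the Poincaré inequality (Peyre, 2018).

### D.1 The Derivative of the Disagreement

Let $e\in\mathbb R^C$ have zero sum. Solve the Neumann problem

$$\operatorname{div}(q_\pi V_k^e)=q_e\ \text{ in }\Omega,\qquad V_k^e=A_k\nabla g_k^e\ \text{ tangent to }\partial\Omega,\qquad \int_\Omega g_k^e=0 .$$

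The solution is linear in $e$ and smooth on $\overline\Omega$, by Schauder theory (Gilbarg and Trudinger, 2001, Chapter 6). Define

$$(Je)_{k,c}(t)=\int_\Omega\nabla\chi_t\cdot(V_k^e-V_1^e)\,q_c .$$

*The linear map $J$ is injective.* Suppose that $Je=0$. Integration by parts and injectivity of the Fourier transform give (2). By (R2), either $e=0$ or some $V_k^e$ equals $\lambda y+b$. In the second case, tangency and the divergence theorem give $\lambda=0$, and tangency then gives $b=0$. Thus $q_e=0$, and again $e=0$.

### D.2 Part (i)

Let $h=\pi+e$ with $e$ small. For $0\le s\le1$, the densities $\rho_s=q_{\pi+(1-s)e}$ solve the continuity equation with velocity $q_\pi V_k^e/\rho_s$, which is tangent to $\partial\Omega$. The time-one flow of this velocity sends $Q_h$ to $Q_\pi$, and it equals $\mathrm{id}+V_k^e+O(|e|^2)$ uniformly. Therefore

$$W_2\big((\mathrm{id}+V_k^e)_\#Q_h,\;Q_\pi\big)\lesssim|e|^2 .$$

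Extend $g_k^e\circ T_k$, linearly in $e$, to a smooth compactly supported function on $\mathbb R^d$. Add it to $v_k$ and call the sum $v_k^e$. For small $e$, $\nabla v_k^e$ is a deformation, equal to $(\mathrm{id}+V_k^e)\circ T_k$ on $\Omega_k$. It is Lipschitz on $\mathcal B$, and $W_2(\hat P_h^k,P_h^k)\le\delta$. Hence (8) gives

$$\Big(\int|y-\nabla v_k^e(x)|^2\,d\hat\gamma^{k,h}\Big)^{1/2}\lesssim\delta+|e|^2 .$$

We have $\hat\gamma_c^{k,h}\le\hat\gamma^{k,h}/h_c$, and $h_c\ge\pi_c/2$ for small $e$. It follows that

$$W_2\big(\hat Q_c^{k,h},\;(\mathrm{id}+V_k^e)_\#Q_c\big)\lesssim\delta+|e|^2 . \tag{10}$$

Expanding $\chi_t$ to first order, we obtain

$$\hat G(\pi+e)=Je+O(\delta+|e|^2). \tag{11}$$

By Proposition 3, $\hat e=\hat\pi-\pi$ is as small as we wish once $\delta$ is small enough. Using the injectivity of $J$, then (3), and (11) at $\hat e$ and at $0$, we get

$$|\hat e|\lesssim\|J\hat e\|\lesssim\delta+|\hat e|^2 .$$

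So $|\hat e|\lesssim\delta$, and (10) gives the bound on the propagated classes. When $\delta$ is not small, the assertion holds because its left-hand side is bounded.

### D.3 Part (ii)

**The smoothed inputs.** Put $\kappa=\lceil n^{1/(8d)}\rceil$. On one of the domains $\Omega,\Omega_k$, let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $\kappa$.

Every point of the closed domain lies in a closed ball of fixed radius contained in it. Markov's inequality on that ball shows that such a polynomial $p$ satisfies $|p|\ge\|p\|_\infty/2$ on a set of volume $\gtrsim\kappa^{-2d}$. Thus $\|p\|_\infty\lesssim\kappa^d\|p\|_{L^2}$. Together with Jackson's theorem, this gives

$$\|\Pi u-u\|_\infty\lesssim\kappa^{d}\kappa^{-9d}\|u\|_{C^{9d}}\le n^{-1}\|u\|_{C^{9d}}. \tag{12}$$

The centered part of each density estimate has expected squared $L^2$ norm $O(\kappa^d/n)$. The largest uniform error $\varepsilon$ of the estimates therefore satisfies

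$$\varepsilon=O_P(\kappa^{3d/2}n^{-1/2})=O_P(n^{-5/16}).$$

The estimates integrate to one, and they are bounded below with probability tending to one. By (9), transferred to $\Omega_k$ through $T_k$, and by part (i), we have $|\hat e|=O_P(n^{-5/16})$.

**Linearization.** We use an adjoint equation, as Kono (2026) does for one-sample transport functionals; see also González-Sanz et al. (2026). Fix $k,c,t$. Let $\zeta$ be the mean-zero solution of

$$\int_\Omega\nabla\zeta\cdot A_k\nabla g\;q_\pi=\int_\Omega\nabla\chi_t\cdot A_k\nabla g\;q_c\qquad\text{for all }g\in H^1(\Omega). \tag{13}$$

By Schauder estimates, every $C^r(\overline\Omega)$ norm of $\zeta$ grows at most polynomially in $|t|$. The same is true of the constants in the remainders below, so these remainders are also controlled in $\mathbb H$.

Let $h=\pi+e$ and $s=\varepsilon+|e|$. Let $\hat T$ be the Brenier map from $\hat P_h^k$ to $\hat Q$. It takes values in the convex set $\overline\Omega$, and $\hat T-T_k$ is the gradient of a Lipschitz function on $\Omega_k$. Hence $\hat T-T_k=(A_k\nabla g)\circ T_k$ for some $g\in H^1(\Omega)$. By (8) and (9), $\|\nabla g\|_{L^2}\lesssim s$.

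Expand $\chi_t(\hat T)$ and $\zeta(\hat T)$ around $T_k$. In the linear terms, replace $\hat P_c^k$ by $P_c^k$ and $\hat P_h^k$ by $P_\pi^k$, which costs $O(s^2)$. This gives

$$\begin{aligned}
\hat Q_c^{k,h}(\chi_t)-\hat P_c^k(\chi_t\circ T_k)&=\int\nabla\chi_t\cdot A_k\nabla g\;q_c+O(s^2),\\
\hat Q(\zeta)-\hat P_h^k(\zeta\circ T_k)&=\int\nabla\zeta\cdot A_k\nabla g\;q_\pi+O(s^2).
\end{aligned}$$

By (13), the two integrals are equal. Taking $g=g_k^e$ in (13) and integrating by parts also gives $-Q_e(\zeta)=\int\nabla\chi_t\cdot V_k^e\,q_c$. Consequently,

$$\hat Q_c^{k,h}(\chi_t)=Q_c(\chi_t)+Z_c^k(t)+\int\nabla\chi_t\cdot V_k^e\,q_c+O(s^2),$$

where

$$Z_c^k(t)=(\hat P_c^k-P_c^k)(\chi_t\circ T_k)+(\hat Q-Q_\pi)(\zeta)-(\hat P_\pi^k-P_\pi^k)(\zeta\circ T_k).$$

Put $Z=(Z_c^k-Z_c^1)_{k,c}$. Uniformly over $|e|\le n^{-3/10}$, we have

$$\hat G(\pi+e)=Z+Je+o_P(n^{-1/2}). \tag{14}$$

**The limit.** The integral of a function $u$ against a smoothed input equals the sample mean of $\Pi u$. By (12), replacing the smoothed inputs in $Z$ by the empirical measures changes $Z$ by $O(1/n)$. After this replacement, $Z$ is a sum of independent averages of bounded, centered, i.i.d. vectors in a separable Hilbert space. Hence $\sqrt n\,Z$ converges in law to a centered Gaussian element.

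Let $e^*=-(J^*J)^{-1}J^*Z$, where $J$ acts on zero-sum vectors. Then $e^*=O_P(n^{-1/2})$. With probability tending to one, both $e^*$ and $\hat e$ have norm at most $n^{-3/10}$. So (3) and (14) give

$$\|Z+J\hat e\|\le\|Z+Je^*\|+o_P(n^{-1/2}).$$

The vector $Z+Je^*$ is orthogonal to the range of $J$. Therefore

$$\|J(\hat e-e^*)\|^2=\|Z+J\hat e\|^2-\|Z+Je^*\|^2=o_P(1/n).$$

We conclude that $\sqrt n(\hat\pi-\pi)=-(J^*J)^{-1}J^*\sqrt n\,Z+o_P(1)$, which has a centered Gaussian limit. ∎
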